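# Competitive Ratios for Sequence Prediction over Large Alphabets: When Random Sequences Are Hardest

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gagie used uniformly random sequences to show that adaptive predictors cannot match the best static predictor with contexts of length $k$ when $k\ge\log_\sigma n$, where $n$ is the length of the sequence and $\sigma$ is the size of the alphabet. We ask how far this lower bound can be improved when predictors know $n$, $\sigma$ and $k\ge1$ and are judged by the worst-case ratio of the numbers of correct guesses. As $\sigma\to\infty$, we determine the optimal ratio up to a factor $1+o(1)$ outside the critical windows $n=\Theta(\sigma^{k+1-1/j})$, $j=2,3,\ldots$. Outside these windows, uniformly random sequences are asymptotically the hardest. In particular, the ratio at $k=\log_\sigma n$ is $(1-1/e+o(1))\sigma$. Inside every window, provided $k\to\infty$ and $k=o(\sqrt\sigma)$, we construct sequences that are harder by a constant factor. Under the same conditions, one construction is asymptotically optimal when $n/\sigma^{k+1-1/j}$ tends to a sufficiently small positive constant.

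**Keywords:** sequence prediction; large alphabets; competitive ratio; birthday problem

## 1. Introduction

Random sequences have served as hard instances for prediction since at least the 1960s. Cover [1] showed then that a sufficiently stable performance target can be met on every binary sequence exactly when it can be met on average over fair coin flips. Rakhlin and Sridharan [2] extended this to larger alphabets, under a stability condition that becomes more demanding as the alphabet grows. Abernethy, Warmuth and Yellin [3] found a related game in which random play is optimal. For the very large alphabets that arise in prefetching [4], Gagie [5] used random sequences to limit the length of the contexts a predictor can exploit. In this paper we ask whether any sequences are harder than the ones he used.

Gagie defined the $k$th-order empirical predictability $P_k(S)$ as the success rate on $S$ of the best table mapping $k$-tuples to guesses. He ran Hannan's predictor [6] separately in each context to approach this rate when $k\le\log_\sigma n-3-\epsilon$. For $k\ge\log_\sigma n$, he observed that a uniformly random sequence has expected predictability at least about $1-1/e$, while adaptive predictors succeed on it at rate $1/\sigma$.

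Work in this area, following Feder, Merhav and Gutman [7], has mostly studied the *difference* between the two success rates. For binary sequences, Cesa-Bianchi and Lugosi [8] found its order of magnitude, and Ziv and Merhav [9] found how quickly context trees can grow before it stops vanishing. For large alphabets, the alphabet-independent regret bound of Kwon and Perchet [10] can be applied in each context. This gives a difference of at most $\lambda^{-1/2}$, where $\lambda=(n-k)/\sigma^k$ is the average number of occurrences of a context. Such a guarantee is empty for sequences whose predictability is below $\lambda^{-1/2}$, however, and predictability can be as low as about $1/\sigma$. We therefore study the optimal worst-case *ratio* $C$ between the two rates. We know of no earlier determination of this ratio for growing alphabets.

We show that, as $\sigma\to\infty$ with $k\ge1$ varying arbitrarily,

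$$
C\sim
\begin{cases}
\sigma(1-e^{-\lambda})/\lambda & \text{if }\lambda=O(1),\\[2pt]
j\sigma/\lambda & \text{if }\sigma^{1-1/j}\ll\lambda\ll\sigma^{1-1/(j+1)}\text{ for a fixed integer }j\ge1,\\[2pt]
\beta & \text{if }\lambda\ge\sigma^{1-o(1)},
\end{cases}
$$

where $\beta>1$ solves $\beta\ln\beta-\beta+1=(\sigma\ln\sigma)/\lambda$. In all three cases uniformly random sequences give the matching lower bound. Thus Gagie's constant $1-1/e$ cannot be improved for the ratio. The predictor that attains it often bets on symbols that have *not* yet followed the last $k-1$ symbols.

The remaining lengths, $\lambda=\Theta(\sigma^{1-1/j})$ with $j\ge2$, are the thresholds of the $j$-fold birthday problem, and they are true exceptions. If $k\to\infty$ and $k=o(\sqrt\sigma)$, then uniformly random sequences fail to be the hardest at every point of every such window. We find the exact constant in the lower part of each window, and show that it differs from the constant for short contexts. In the rest of each window we determine $C$ only to within a factor $j/(j-1)$.

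Section 2 defines the ratio. Sections 3 and 4 prove matching upper and lower bounds outside the critical windows. Section 5 constructs harder sequences inside the windows, and Section 6 bounds how hard any sequences can be in their lower parts.

## 2. Competitive Ratio

Let $S[1\ldots n]$ be a sequence over an alphabet of size $\sigma\ge2$, and let $1\le k<n$. The definition of $P_k$ gives away the first $k$ elements, so we score only positions $k+1,\ldots,n$. Write

$$N=n-k,\qquad K=\sigma^k,\qquad \lambda=N/K,$$

and call $\lambda$ the *load*. A *context* is a $k$-tuple $\alpha$. Let $S_\alpha$ list the elements that immediately follow occurrences of $\alpha$. Let $m_\alpha$ be the largest frequency of a symbol in $S_\alpha$, or $0$ if $S_\alpha$ is empty. The number of correct guesses, or *hits*, of the best static table is

$$M(S)=\sum_\alpha m_\alpha=nP_k(S)-k .$$

A predictor $A$ knows $n$, $\sigma$ and $k$. It guesses each element, possibly at random, after seeing the preceding ones. Let $h(A,S)$, or simply $h(A)$, be its expected number of hits. The *optimal competitive ratio* is

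$$C=\inf_A\max_S\frac{M(S)}{h(A,S)} .$$

For example, let $S=\mathsf{MISSISSIPPI}$, $\sigma=4$ and $k=1$. Then $S_{\mathsf M}=\mathsf I$, $S_{\mathsf I}=\mathsf{SSP}$, $S_{\mathsf S}=\mathsf{SISI}$ and $S_{\mathsf P}=\mathsf{PI}$, so $M(S)=6$. The predictor $\mathsf{Blind}$, which guesses uniformly at random, has $N/\sigma$ expected hits on every sequence. Here that is $2.5$, giving a ratio of $2.4$.

We will use two observations repeatedly. First, suppose $M(S)\le\sum_i c_i\,h(A_i,S)$ for all $S$, with coefficients $c_i\ge0$. Following $A_i$ with probability proportional to $c_i$ then shows that $C\le\sum_i c_i$.

Second, for any distribution on sequences, $C$ is at least $\mathrm E[M]$ divided by the largest expected number of hits of any predictor. For a uniformly random sequence $U$, this lower bound is

$$C_U=\frac{\sigma\,\mathrm E[M(U)]}{N}=\frac{\sigma}{\lambda}\cdot\frac{\mathrm E[M(U)]}{K}.$$

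Since $N/\sigma\le M\le N$, we have $1\le C_U\le C\le\sigma$.

All limits are taken as $\sigma\to\infty$, with $n$ and $k$ allowed to depend on $\sigma$. We write $f\ll g$ for $f=o(g)$, and $t^+$ for $\max(t,0)$.

## 3. Upper Bound

We mix $\mathsf{Blind}$ with two other kinds of predictor. For $\gamma>1$, let $\mathsf{Exp}_\gamma$ give weight $\gamma^f$ to a symbol that has followed the current context $f$ times, and guess in proportion to these weights. We recall the standard analysis of exponential weights for gains [11]. If the symbol that arrives was guessed with probability $p$, then the total weight in its context is multiplied by $1+(\gamma-1)p\le e^{(\gamma-1)p}$. In context $\alpha$ the total starts at $\sigma$ and ends at no less than $\gamma^{m_\alpha}$. The expected number $h_\alpha$ of hits in that context therefore satisfies

$$(\gamma-1)h_\alpha\ge m_\alpha\ln\gamma-\ln\sigma. \tag{1}$$

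Let $\varphi(t)=t\ln t-t+1$, and let $\beta>1$ solve $\varphi(\beta)=(\sigma\ln\sigma)/\lambda$. Then $K\ln\sigma=\varphi(\beta)\,h(\mathsf{Blind})$, so summing (1) over all contexts gives

$$M\ln\beta\le(\beta-1)\,h(\mathsf{Exp}_\beta)+\varphi(\beta)\,h(\mathsf{Blind}).$$

Since $\beta-1+\varphi(\beta)=\beta\ln\beta$, we obtain $C\le\beta$.

For smaller loads we can do better, because $m_\alpha$ is an integer. For an integer $j\ge1$, let $\gamma_j=e\sigma^{1/(j+1)}$. When $\gamma=\gamma_j$ and $m_\alpha\ge j+1$, the right side of (1) is at least $m_\alpha$. Hence

$$\sum_{\alpha:\,m_\alpha>j}m_\alpha\le\gamma_j\,h(\mathsf{Exp}_{\gamma_j}). \tag{2}$$

The other contexts contribute at most $jK=(j\sigma/\lambda)\,h(\mathsf{Blind})$ to $M$, so $C\le j\sigma/\lambda+\gamma_j$.

For bounded loads we must also account for contexts that never occur. Let $D$ be the number of contexts with $S_\alpha$ nonempty. By (2),

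$$M\le D+e\sqrt\sigma\;h(\mathsf{Exp}_{\gamma_1}). \tag{3}$$

A sequence with large $D$ often completes $k$-tuples that are new, and this can itself be predicted. When the last $k-1$ elements are $w$, let $\mathsf{New}$ guess uniformly among the symbols $a$ such that $wa$ has not ended at an earlier scored position. If there are no such symbols, it guesses arbitrarily. Let $d_w$ be the number of symbols $a$ such that $wa$ ends at some scored position of $S$. Then

$$D\le1+\sum_w d_w,\qquad h(\mathsf{New})\ge\sum_w\ \sum_{i=\sigma-d_w+1}^{\sigma}\frac1i .$$

Let $u=\sigma e^{-\lambda}$. Since $(1-u/t)^+$ is nondecreasing in $t$,

$$
\begin{aligned}
d_w-u\sum_{i=\sigma-d_w+1}^{\sigma}\frac1i
&\le\sum_{i=1}^{\sigma}\Big(1-\frac ui\Big)^+\\
&\le1-\frac u\sigma+\int_u^\sigma\Big(1-\frac ut\Big)dt
=(\sigma+1)(1-e^{-\lambda})-\lambda u .
\end{aligned}
$$

In particular, the last expression is nonnegative. There are $K/\sigma=h(\mathsf{Blind})/\lambda$ tuples $w$, and $1=(\sigma/N)\,h(\mathsf{Blind})$. Summing over $w$ therefore gives

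$$D\le u\,h(\mathsf{New})+\left((\sigma+1)\frac{1-e^{-\lambda}}{\lambda}-u+\frac\sigma N\right)h(\mathsf{Blind}).$$

Substituting this into (3) and adding the coefficients completes the proof of the following theorem.

**Theorem 1** *For all $\sigma\ge2$, all $1\le k<n$ and every integer $j\ge1$,*

$$C\le\min\left\{(\sigma+1)\frac{1-e^{-\lambda}}{\lambda}+\frac\sigma N+e\sqrt\sigma,\quad \frac{j\sigma}{\lambda}+e\sigma^{1/(j+1)},\quad \beta\right\}.$$

Notice that $\mathsf{New}$ shares information between contexts. By contrast, suppose we run a fresh copy of one $0$th-order rule in each context, as in [5]. If $\lambda\le1$, then reading $n$ symbols around a De Bruijn cycle of order $k$ gives a sequence in which no scored position repeats a context, so $M=N$. The rule uses the same distribution at every position. It therefore has at most $N/\sigma$ expected hits after one of the $\sigma$ cyclic relabellings of the alphabet, and its ratio is at least $\sigma$.

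## 4. Lower Bound

We now show that $C_U$ matches Theorem 1 outside the critical windows. We generate $U$ by a standard device for Markov chains [12]. Give each context an independent infinite *stack* of independent uniform symbols. Choose the first $k$ elements uniformly, and obtain each later element by popping the stack of the current context. Then $U_\alpha$ is a prefix of the stack of $\alpha$.

As noted in [13], two $k$-tuples at different positions of $U$ agree with probability $1/K$, even if they overlap. Indeed, each element of the later tuple must equal an element already revealed. Hence

$$\mathrm E\sum_\alpha\big(|U_\alpha|-\lambda\big)^2=N+\frac{N(N-1)}{K}-K\lambda^2\le K\lambda .$$

Call $\alpha$ *typical* if $\big||U_\alpha|-\lambda\big|\le\lambda^{2/3}$. By Chebyshev's inequality,

$$\mathrm E[\text{number of atypical contexts}]\le K\lambda^{-1/3}. \tag{4}$$

This also holds for contexts of length $0$. Thus, when $\lambda\to\infty$, nearly every $U_\alpha$ lies between two prefixes of its stack whose lengths are deterministic and asymptotic to $\lambda$.

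We also need two classical facts about random allocations [14]. Fix an integer $j\ge2$ and write

$$s=\sigma^{1-1/j},\qquad F(z)=1-\exp(-z^j/j!).$$

For fixed $z>0$, consider $t\sim zs$ independent uniform symbols.

- **(F1)** The probability that some symbol occurs at least $j$ times tends to $F(z)$.
- **(F2)** The number of symbols occurring at least $j-1$ times, divided by $\sigma^{1/j}$, tends in probability to $z^{j-1}/(j-1)!$.

*Bounded loads.* This case is Gagie's calculation, which rests on [15]. We derive it again because we need it uniformly in $\sigma$ and $k$. By passing to subsequences, we may assume $\lambda$ converges.

If $\lambda\to0$, we use the fact that $D$ is at least $N$ minus the number of pairs of scored positions with equal contexts. This gives $\mathrm E[M]\ge\mathrm E[D]\ge N(1-\lambda/2)$, so $C_U\sim C\sim\sigma$.

Otherwise, apply (4) to $U[1\ldots n-1]$ with contexts of length $k-1$, whose load is $\sigma\lambda\to\infty$. Now $D$ is the sum, over these shorter contexts, of their numbers of distinct successors. The first $t$ entries of a stack contain $\sigma(1-(1-1/\sigma)^t)$ distinct symbols on average. Taking $t\sim\sigma\lambda$ gives $\mathrm E[D]\ge K(1-e^{-\lambda}-o(1))$. This matches the first bound of Theorem 1, because $\sigma/N\le1/\lambda=O(1)$.

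*Intermediate loads.* For every fixed $j\ge1$,

$$\lambda\gg\sigma^{1-1/j}\quad\Longrightarrow\quad \mathrm E\big[\#\{\alpha:m_\alpha\ge j\}\big]=(1-o(1))K. \tag{5}$$

For $j=1$ this follows from (4). For $j\ge2$ it follows from (4) and (F1), with $z$ arbitrarily large. Thus $C_U\ge(j-o(1))\sigma/\lambda$. This matches the second bound of Theorem 1 when $\lambda\ll\sigma^{1-1/(j+1)}$.

*Large loads.* Suppose $\lambda\ge\sigma^{1-o(1)}$. If $\beta\to1$, then $C_U\ge1$ suffices. Passing to subsequences, we may therefore assume that $\beta$ is bounded away from $1$. We use the usual Poisson estimate for the largest frequency.

Let $\rho=\beta\lambda/\sigma=\beta\ln\sigma/\varphi(\beta)$. Since $\varphi(t)/t$ is positive and increasing for $t>1$, we have $\rho=O(\ln\sigma)$. Since $\varphi(\beta)\le\sigma^{o(1)}$, we have $\ln\beta=o(\ln\sigma)$, and so $\rho\ge\ln\sigma/\ln\beta\to\infty$.

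Fix $0<\epsilon<1$, and let $\nu=(1-\epsilon)\lambda/\sigma$ and $r=\lfloor(1-\epsilon)\rho\rfloor$. Eventually $\nu\le r\le\beta\nu$. Using $r!\le e\sqrt r\,(r/e)^r$, a Poisson variable with mean $\nu$ equals $r$ with probability at least

$$\frac{e^{-\nu\varphi(r/\nu)}}{e\sqrt r}\ge\frac{e^{-\nu\varphi(\beta)}}{e\sqrt r}=\frac{\sigma^{\epsilon-1}}{e\sqrt r}\gg\frac1\sigma .$$

Consider a prefix of a stack whose length is an independent Poisson variable with mean $(1-\epsilon)\lambda$. Its $\sigma$ symbol frequencies are independent Poisson variables with mean $\nu$. With probability $1-o(1)$, one of them equals $r$ and the prefix is shorter than $\lambda-\lambda^{2/3}$. By (4), $\mathrm E[M]\ge(1-o(1))Kr$. Hence $C_U\ge(1-\epsilon-o(1))\beta$ for every $\epsilon$, which matches the third bound of Theorem 1.

**Theorem 2** *Let $\sigma\to\infty$, with $k\ge1$ arbitrary.*

1. *If $\lambda=O(1)$, then $C\sim C_U\sim\sigma(1-e^{-\lambda})/\lambda$. In particular, $C\sim(1-1/e)\sigma$ when $n=\sigma^k$.*
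2. *If $\sigma^{1-1/j}\ll\lambda\ll\sigma^{1-1/(j+1)}$ for a fixed integer $j\ge1$, then $C\sim C_U\sim j\sigma/\lambda$.*
3. *If $\lambda\ge\sigma^{1-o(1)}$, then $C\sim C_U\sim\beta$.*

## 5. Lower Bound at the Critical Lengths

From now on, fix $j\ge2$ and $x>0$, and suppose $\lambda\sim xs$. Write

$$\mu=j-1+F(x),\qquad \kappa=\max_{z>0}\frac{F(z)}{z},\qquad J=\#\{\alpha:m_\alpha\ge j\}.$$

By (2), every sequence satisfies

$$(j-1)\,\#\{\alpha:m_\alpha\ge j-1\}+J\ \le\ M\ \le\ (j-1)K+J+\gamma_j\,h(\mathsf{Exp}_{\gamma_j}). \tag{6}$$

For the uniform sequence, (4) and (F1) give $\mathrm E[J]=(F(x)+o(1))K$. By (5), the expected number of contexts with $m_\alpha<j-1$ is $o(K)$. The last term of (6) has expectation $\gamma_jN/\sigma=o(K)$. Therefore

$$\mathrm E[M(U)]=(\mu+o(1))K,\qquad\text{that is,}\qquad \lambda C_U/\sigma\to\mu. \tag{7}$$

Theorem 1 gives $\limsup\lambda C/\sigma\le j$. We now assume $k=o(\sqrt\sigma)$ and give two constructions that beat (7). Between them they cover every $x$.

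*First construction: shrinking the alphabet.* Suppose $k\to\infty$ and $x^j\le j!$. With $y=z^j/j!$, the derivative of $F(z)/z$ has the sign of $1+jy-e^y$, which is positive for $0<y\le1$. Hence $\kappa$ is attained at some $z>x$, and $\kappa x>F(x)$. It therefore pays to concentrate the sequence on a fraction $x/z$ of the contexts. When contexts are long, we can do this while hardly helping the predictor.

Let $\sigma'=\lceil\sigma(x/z)^{1/k}\rceil$. Since $k\to\infty$, we have $\sigma'\sim\sigma$. Since $k=o(\sigma)$, we have $(\sigma')^k\sim(x/z)K$. Choose the first $k+\lfloor N/\ln\sigma\rfloor$ elements uniformly from the whole alphabet, and the rest uniformly from a fixed set of $\sigma'$ symbols. Every predictor has at most $N/\sigma'\sim N/\sigma$ expected hits.

The first part has load asymptotic to $\lambda/\ln\sigma\gg\sigma^{1-1/(j-1)}$. By (5), it leaves an expected $o(K)$ contexts with $m_\alpha<j-1$. The second part is a uniform sequence over $\sigma'$ symbols, with load asymptotic to $z(\sigma')^{1-1/j}$. By (4) and (F1), it alone ensures

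$$\mathrm E[J]\ge(F(z)-o(1))(\sigma')^k=(\kappa x-o(1))K.$$

The left inequality of (6) now gives

$$\liminf\lambda C/\sigma\ge j-1+\kappa x>\mu. \tag{8}$$

*Second construction: breaking ties.* Suppose $x^j>j!$. Here $k$ need not grow. Begin with a uniform prefix of length $n-(k+1)K$, whose load is $\lambda-k-1\sim\lambda$. Call a context *ripe* if its largest successor frequency in this prefix is $j-1$, and at least $j\sigma/\lambda$ symbols attain that frequency. We have

$$\frac{j\sigma}{\lambda}\sim\frac jx\,\sigma^{1/j}\qquad\text{and}\qquad \frac jx<\frac{x^{j-1}}{(j-1)!}.$$

So (4), (F1) and (F2) show that the expected number of ripe contexts is at least $(1-F(x)-o(1))K$.

Append $K$ blocks, each consisting of a uniformly random context $\alpha$ and one further element. Call a block *special* if $\alpha$ is ripe and began no earlier block. In a special block, choose the further element uniformly among the most frequent successors of $\alpha$ in the prefix. In any other block, choose it uniformly from the alphabet.

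Let $\zeta K$ be the expected number of special blocks. Each ripe context begins some block with probability at least $1-1/e$, so $\zeta$ is bounded away from $0$. Each special block raises a different $m_\alpha$ above its value in the prefix, so (7) gives $\mathrm E[M]\ge(\mu+\zeta-o(1))K$.

The last element of a special block is guessed with probability at most $\lambda/(j\sigma)$, and every other element with probability $1/\sigma$. Every predictor thus has at most $(\lambda/\sigma)(1+\zeta/j)K$ expected hits, and

$$\frac{\lambda C}{\sigma}\ge\frac{\mu+\zeta}{1+\zeta/j}-o(1).$$

The fraction is the average of $\mu$ and $j$ with weights $1$ and $\zeta/j$. Since $\mu<j$, it exceeds $\mu$ by an amount bounded away from $0$.

**Theorem 3** *Fix an integer $j\ge2$ and $x>0$. Let $\sigma\to\infty$ with $\lambda\sim x\sigma^{1-1/j}$ and $1\le k=o(\sqrt\sigma)$. If $k\to\infty$ or $x^j>j!$, then*

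$$1<\liminf\frac{C}{C_U}\le\limsup\frac{C}{C_U}\le\frac{j}{j-\exp(-x^j/j!)} .$$

Call a sequence of parameter choices *critical* if $\lambda/\sigma^{1-1/j}$ has a finite positive limit for some integer $j\ge2$. If there is no critical subsequence, then every subsequence has a further subsequence covered by one case of Theorem 2. This gives the following characterization.

**Corollary 1** *Let $\sigma\to\infty$ and $k\ge1$. If the parameters have no critical subsequence, then $C\sim C_U$. If $k\to\infty$ and $k=o(\sqrt\sigma)$, then the converse also holds.*

## 6. Upper Bound at the Critical Lengths

We now show that (8) is tight for small $x$. The idea is to view an arbitrary random sequence as a uniform stream from which some symbols have been discarded. Each discarded symbol is worth $1/\sigma$ hits to the predictor, and we bound what it can be worth to the static table.

There are finitely many sequences and finitely many deterministic predictors. By the minimax theorem, $C\le c$ follows if, for every distribution on sequences, some predictor satisfies $\mathrm E[M]\le c\,\mathrm E[h]$. Fix a distribution. All error terms below are uniform over this choice.

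Let $q_t$ be the conditional distribution of $S[t]$ given the preceding elements. Generate the first $k$ elements from their marginal distribution, independently of the stacks of Section 4. Generate each later element by rejection sampling: draw symbols from the stack of the current context, accepting $a$ with probability $q_t(a)/\max q_t$, until one is accepted. The accepted symbol has distribution $q_t$, and the conditional expected number of draws is $\sigma\max q_t$.

Let $Z\le\sigma N$ be the expected total number of draws, and let $R=Z-N$ be the expected number of rejections. The best predictor for this distribution has

$$\mathrm E\sum_t\max q_t=Z/\sigma$$

expected hits. To prove $\limsup\lambda C/\sigma\le\Gamma$, it therefore suffices to show

$$\lambda\,\mathrm E[M]\le(\Gamma+o(1))Z. \tag{9}$$

Note that $K\le Z/\lambda=O(Z/s)$ and $\gamma_jZ/\sigma=o(Z/s)$. By (6),

$$\mathrm E[M]\le(j-1)K+\mathrm E[J]+o(Z/s). \tag{10}$$

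*Uneven use of contexts requires rejections.* For a tuple $w$ of length at most $k$, let $W_w$ be the number of draws made in contexts ending with $w$. We claim that, for $1\le\ell\le k$,

$$\mathrm E\sum_{|w|=\ell-1}\sum_a\Big(W_{wa}-\frac{W_w}{\sigma}\Big)^+\le R+1+\sqrt{KZ}=R+o(Z). \tag{11}$$

Let $Y_{wa}$ count the draws of the symbol $a$ in contexts ending with $w$. Apart from the first scored position, every scored position whose context ends with $wa$ immediately follows the acceptance of such a draw. So $W_{wa}$ is at most $Y_{wa}$ plus the number of rejections in contexts ending with $wa$, plus $1$ if the initial context ends with $wa$. Summed over $w$ and $a$, the last two terms have expectation $R+1$.

Each draw is uniform given the past. Hence $Y_{wa}-W_w/\sigma$ is the final value of a martingale, with second moment at most $\mathrm E[W_w]/\sigma$. These bounds sum to $Z$ over the $\sigma^\ell\le K$ pairs $(w,a)$. The Cauchy–Schwarz inequality now gives (11).

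*Extra draws produce few extra repetitions.* Since $F(z)\le z$, we have $\kappa\le1$. Let

$$b=1/\kappa\ge1,\qquad B_0=2(b+1)^{j-1},\qquad B=B_0+1.$$

Call a stack *bad* if more than $B_0\sigma/s$ symbols occur at least $j-1$ times among its first $\lfloor(b+1)s\rfloor$ entries. By (F2), this has probability $o(1)$. Let $T_\alpha$ be the first index at which the stack of $\alpha$ has shown some symbol $j$ times. Then $m_\alpha\ge j$ implies $T_\alpha\le W_\alpha$.

For a $(k-1)$-tuple $w$, let $J_w$ count the symbols $a$ with $m_{wa}\ge j$. We claim that, for each fixed $z\in(0,b]$,

$$J_w\le\sigma F(z)+B\sum_a\Big(\frac{W_{wa}}{s}-z\Big)^++\eta_{w,z}, \tag{12}$$

where $\eta_{w,z}\ge0$ and $\mathrm E[\eta_{w,z}]=o(\sigma)$, uniformly in $w$ and $k$.

To prove this, call the $i$th draw from the stack of $\alpha$ *watched* if $zs<i\le T_\alpha$ and at most $B_0\sigma/s$ symbols have occurred $j-1$ times in that stack before it. Whether a draw is watched is known before its symbol is revealed. A watched draw has index $T_\alpha$ with conditional probability at most $B_0/s$.

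Let $\Lambda$ be the sum of these conditional probabilities over all watched draws made from the $\sigma$ stacks $wa$. Let $Q$ be the number of these stacks whose draw of index $T_{wa}$ is made and is watched. Then

$$\Lambda\le B_0\sum_a\Big(\frac{W_{wa}}{s}-z\Big)^++\frac{B_0\sigma}{s}.$$

Also, $Q-\Lambda$ is the final value of a martingale, with second moment at most $\mathrm E[\Lambda]=\mathrm E[Q]\le\sigma$. So $\mathrm E|Q-\Lambda|\le\sqrt\sigma$.

A context $\alpha=wa$ that is counted by $J_w$ but not by $Q$ falls into one of three classes.

- It has $T_\alpha\le zs$. The number of stacks $wa$ with this property is binomial, with mean $(F(z)+o(1))\sigma$ by (F1) and variance at most $\sigma$.
- Its stack is bad. The expected number of bad stacks $wa$ is $o(\sigma)$.
- It has $W_\alpha\ge T_\alpha>(b+1)s$, in which case $(W_\alpha/s-z)^+\ge1$.

Adding these contributions to $Q$ proves (12).

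We would like to use (12) at the random point $z_w=W_w/(\sigma s)$. Define $\hat F(z)=F(z)$ for $z\le b$ and $\hat F(z)=1$ for $z>b$. Fix $\epsilon>0$. Choose a finite grid in $(0,b]$, containing $b$, such that rounding any point of $[0,b]$ up to the grid increases $F$ by at most $\epsilon$.

If $z_w\le b$, we apply (12) with $z_w$ rounded up, and bound its error term by the sum of the error terms over the grid. If $z_w>b$, we use $J_w\le\sigma$. In both cases

$$J_w\le\sigma\hat F(z_w)+\epsilon\sigma+\frac Bs\sum_a\Big(W_{wa}-\frac{W_w}{\sigma}\Big)^++\sum_{z\in\text{grid}}\eta_{w,z}.$$

Sum over $w$, take expectations, and use (10) and (11). Since $\epsilon$ is arbitrary and $K=O(Z/s)$,

$$\mathrm E[M]\le(j-1)K+\sigma\,\mathrm E\sum_{|w|=k-1}\hat F(z_w)+\frac{BR}{s}+o(Z/s). \tag{13}$$

Let $B'=\max\{2,\sup_{z>0}F'(z)\}$ and $x_j=1/(B+B')$. These constants depend only on $j$, and $x_j<1/2$. We finish by bounding $\hat F$ in two ways.

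*Contexts of any length.* Suppose $x\le x_j$. We have $\hat F(z)\le\kappa z$ for all $z\ge0$, and $\sigma\,\mathrm E\sum_wz_w=(N+R)/s$. Multiplying (13) by $\lambda\sim xs$ gives

$$\lambda\,\mathrm E[M]\le(j-1+\kappa x)N+x(\kappa+B)R+o(Z).$$

The coefficient of $R$ is at most $1\le j-1$. Thus (9) holds with $\Gamma=j-1+\kappa x$, which matches (8).

*Contexts of fixed length.* Suppose $k$ is fixed and $x\le x_j/k$. Since $x<1/2$ and $b\ge1$, we have $\hat F(z)\le F(x)+B'(z-x)^+$ for all $z\ge0$. Let

$$\Delta_\ell=\mathrm E\sum_{|w|=\ell}\big(W_w-N/\sigma^\ell\big)^+ .$$

Then $\Delta_0=R$. Moreover,

$$\Big(W_{wa}-\frac N{\sigma^\ell}\Big)^+\le\Big(W_{wa}-\frac{W_w}\sigma\Big)^++\frac1\sigma\Big(W_w-\frac N{\sigma^{\ell-1}}\Big)^+,$$

so (11) gives $\Delta_\ell\le\Delta_{\ell-1}+R+o(Z)$. Hence $\Delta_{k-1}\le kR+o(Z)$. Since $N/\sigma^{k-1}=\sigma\lambda$ and $\lambda/s\to x$,

$$\sigma\,\mathrm E\sum_w(z_w-x)^+\le\frac{\Delta_{k-1}}{s}+o(K)\le\frac{kR}{s}+o(Z/s).$$

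Now (13) gives

$$\lambda\,\mathrm E[M]\le\mu N+x(kB'+B)R+o(Z).$$

Again the coefficient of $R$ is at most $1$. Thus (9) holds with $\Gamma=\mu$, which matches (7).

**Theorem 4** *For every integer $j\ge2$ there is a constant $x_j>0$ such that the following hold as $\sigma\to\infty$ with $\lambda\sim x\sigma^{1-1/j}$, for fixed $x>0$.*

1. *If $x\le x_j$, $k\to\infty$ and $k=o(\sqrt\sigma)$, then shrinking the alphabet is asymptotically optimal for the adversary, and*
$$C\sim\frac\sigma\lambda\left(j-1+x\max_{z>0}\frac{1-e^{-z^j/j!}}{z}\right).$$
2. *If $k\ge1$ is fixed and $x\le x_j/k$, then uniformly random sequences are asymptotically the hardest, and*
$$C\sim C_U\sim\frac\sigma\lambda\left(j-e^{-x^j/j!}\right).$$

## References

1. Cover, T.M. Behavior of Sequential Predictors of Binary Sequences. In *Transactions of the Fourth Prague Conference on Information Theory, Statistical Decision Functions, Random Processes*, Prague, 1965; pp. 263–272.
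2. Rakhlin, A.; Sridharan, K. A tutorial on online supervised learning with applications to node classification in social networks. **2016**, arXiv:1608.09014.
3. Abernethy, J.; Warmuth, M.K.; Yellin, J. When Random Play Is Optimal Against an Adversary. In *Proceedings of the 21st Annual Conference on Learning Theory*, Helsinki, Finland, 2008.
4. Krishnan, P.; Vitter, J.S. Optimal prediction for prefetching in the worst case. *SIAM J. Comput.* **1998**, *27*, 1617–1636.
5. Gagie, T. A note on sequence prediction over large alphabets. *Algorithms* **2012**, *5*, 50–55.
6. Hannan, J. Approximation to Bayes Risk in Repeated Play. In *Contributions to the Theory of Games*; Princeton University Press: Princeton, NJ, USA, 1957; Volume 3, pp. 97–139.
7. Feder, M.; Merhav, N.; Gutman, M. Universal prediction of individual sequences. *IEEE Trans. Inf. Theory* **1992**, *38*, 1258–1270.
8. Cesa-Bianchi, N.; Lugosi, G. On prediction of individual sequences. *Ann. Stat.* **1999**, *27*, 1865–1895.
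9. Ziv, J.; Merhav, N. On context-tree prediction of individual sequences. *IEEE Trans. Inf. Theory* **2007**, *53*, 1860–1866.
10. Kwon, J.; Perchet, V. Gains and losses are fundamentally different in regret minimization: The sparse case. *J. Mach. Learn. Res.* **2016**, *17*; arXiv:1511.08405.
11. Auer, P.; Cesa-Bianchi, N.; Freund, Y.; Schapire, R.E. Gambling in a Rigged Casino: The Adversarial Multi-Armed Bandit Problem. In *Proceedings of the 36th Annual Symposium on Foundations of Computer Science*, Milwaukee, WI, USA, 1995; pp. 322–331.
12. Billingsley, P. Statistical methods in Markov chains. *Ann. Math. Stat.* **1961**, *32*, 12–40.
13. Gagie, T. Bounds from a card trick. *J. Discret. Algorithms* **2012**, *10*, 2–4.
14. Kolchin, V.F.; Sevast'yanov, B.A.; Chistyakov, V.P. *Random Allocations*; Winston: Washington, DC, USA, 1978.
15. Janson, S.; Lonardi, S.; Szpankowski, W. On average sequence complexity. *Theor. Comput. Sci.* **2004**, *326*, 213–227.
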